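# The Least Number of Insulin Pulses in the Bergman Minimal Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bergman minimal model predicts plasma glucose from insulin delivery and meal absorption. We ask how many insulin pulses are needed to keep glucose in a prescribed range. A pulse is an injection, or a period in which a pump, strong enough to cause hypoglycaemia, runs at its maximum rate. We prove that, whenever the range can be maintained at all, the least number of pulses equals the greatest number of times that any input can make glucose fall from above the range to below it. Among the schedules with fewest pulses, one gives every pulse as late as possible. We deduce that a slower insulin never needs more pulses than a faster one, provided it can maintain the range. Finally, we find the exact growth of the number of pulses as the range narrows.

## 1. Introduction

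People with type one diabetes take insulin to keep their plasma glucose between a hypoglycaemic and a hyperglycaemic threshold. Each dose is a burden, so the number of doses matters as well as the control achieved. A standard setting for such questions is the *Bergman minimal model* (Bergman, 2005; Kanderian et al., 2009). In the notation of Townsend, Seron and Goodwin (2017) it is:

$$
\begin{aligned}
\dot z&=-dz+dku, & \dot y&=-cy+cz,\\
\dot x&=-ax+aby, & \dot g&=-(x+G)g+E+r,
\end{aligned}\tag{1}
$$

where all constants are positive and:

- $u,z,y$ and $x$ are the delivery rate, subcutaneous concentration, plasma concentration and effect of insulin;
- $a,c$ and $d$ set the speed of the insulin, and $bk$ sets its total effect;
- $g$ is plasma glucose and $r$ is glucose absorption from meals;
- $E$ is endogenous glucose production and $G$ is the rate of insulin-independent uptake.

Townsend, Seron and Goodwin (2017) characterise the single pulse of given duration which minimises peak glucose subject to $g\ge\lambda$. This gives a non-linear counterpart of a limitation found by Goodwin et al. (2015). For a given number of pulses they state a sufficient condition for optimality, note that it is not necessary, and ask how many pulses the lowest peak requires. Later work treats one pulse of free duration (Townsend and Seron, 2017) or of fixed dose (Townsend, Seron and Magdelaine, 2022). For a linear three-compartment chain without disturbance, Medvedev and Proskurnikov (2026) construct periodic impulse trains which span a prescribed range.

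We ask: *how few pulses keep glucose in a given range, and does faster insulin reduce this number?* Theorem 8 answers the first part for an arbitrary meal. The fewest pulses needed for good control equals the most swings across the range that any input can cause. Theorem 11 then answers the second part in the negative. Faster insulin may make a range attainable, but it never saves a pulse.

The lower bound in Theorem 8 develops the intersection counting of Townsend, Seron and Goodwin (2017), which is a form of variation diminishing (Karlin, 1968). Our main contribution is the matching upper bound. Its nearest relatives are in linear approximation theory. They include the oscillation and separation theorems for Chebyshev systems (Karlin and Studden, 1966) and the equioscillating splines of Johnson (1960) and Micchelli and Pinkus (1977). For a general target, Sattes showed that a best approximation with a bounded derivative is a perfect spline on some subinterval (see Pinkus, 1981b). Here the system is non-linear and the count is exact over the whole time axis.

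## 2. Outline and Notation

Section 3 contains the assumptions and basic estimates. Section 4 identifies the least number of pulses. Section 5 compares insulins of different speeds, and Section 6 treats narrow ranges. Section 7 shows why we do not fix the duration of a pulse.

| Symbol | Meaning |
|---|---|
| $\bar u,\ v,\ V$ | basal input, bolus input and maximum bolus rate |
| $\lambda,\ g_0,\ \gamma$ | lower limit, steady state and upper limit of glucose |
| $\bar g$ | glucose response to $v=0$ |
| $Y,\ \kappa$ | impulse response of $x$, and the constant $abcdk$ |
| $s_j,\ s_j'$ | start and end of the $j$th pulse |
| $N,\ S$ | least number of pulses and greatest number of swings |

## 3. Preliminaries, Assumptions and Constraints

### Assumptions

The meal $r$ is known, non-negative, bounded and integrable, and $R:=\int_0^\infty r$. The input is $u=\bar u+v$ with $\bar u\ge0$ constant. For $t<0$ we set $v=r=0$ and take the system to be in steady state. Thus $g(0)=g_0:=E/\bar h$, where $\bar h:=G+bk\bar u$.

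From now on $z,y$ and $x$ denote deviations from their basal values, so that:

$$
\begin{aligned}
\dot z&=-dz+dkv, & \dot y&=-cy+cz,\\
\dot x&=-ax+aby, & \dot g&=-hg+\bar hg_0+r,\qquad h:=\bar h+x.
\end{aligned}\tag{2}
$$

Then $x=Y*v$, where $Y$ is $\kappa$ times the convolution of $e^{-at}$, $e^{-ct}$ and $e^{-dt}$ on $[0,\infty)$. Extended by zero, $Y$ is continuously differentiable on $\mathbb R$. It is positive on $(0,\infty)$ and has integral $bk$, and both $Y$ and $\dot Y$ decay exponentially.

Fix $0<\lambda<g_0<\gamma$ and $V\in(0,\infty]$.

- If $V<\infty$, an *input* is a measurable function $v:[0,\infty)\to[0,V]$, defined up to null sets. A *pulse* is $V\chi_{[s,s']}$ with $0\le s<s'<\infty$.
- If $V=\infty$, an *input* is a locally finite non-negative measure on $[0,\infty)$. A *pulse* is an injection $m\delta_s$ with $m>0$, and we put $s'=s$.

A *pulse input* is a finite, possibly empty, sum of pulses with disjoint supports. We assume that the pump is able to cause hypoglycaemia:

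$$
V>V_0:=\frac{\bar h(g_0-\lambda)}{bk\lambda}.\tag{3}
$$

**Definition 1 (Safe Input).** An input is *safe* if $\lambda\le g(t)\le\gamma$ for all $t$. The range $[\lambda,\gamma]$ is *attainable* if a safe input exists. We denote by $N$ the least number of pulses in a safe pulse input, with $N=\infty$ if there is none.

**Definition 2 (Swings).** An input *makes $n$ swings* if there are times $t_1<\dots<t_{2n}$ with $g(t_j)>\gamma$ for odd $j$ and $g(t_j)<\lambda$ for even $j$. We denote by $S$ the supremum of such $n$ over all inputs.

### Bounds and System Properties

Any two solutions of (2) with the same meal satisfy:

$$
\frac{d}{dt}(g-\tilde g)=-\tilde h\,(g-\tilde g)+g\,(\tilde x-x).\tag{4}
$$

Responses are positive, so increasing the input cannot raise $g$. In particular $0<g\le\bar g$. The function $\bar g(t)=g_0+\int_0^te^{-\bar h(t-s)}r(s)\,ds$ is bounded and tends to $g_0$. We fix $T_0>0$ such that $\bar g<\gamma$ on $[T_0,\infty)$.

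**Lemma 3 (Bounds).**

1. *The restriction of a safe input to $[0,T_0)$ is safe.*
2. *There is $M$ such that every input with $g\ge\lambda/2$ has mass at most $M$ on $[0,T_0]$.*
3. *Consider a family of inputs with bounded masses and a common compact support. Within it, weak convergence implies uniform convergence of the responses. There is $T$ such that all these responses lie in $(\lambda,\gamma)$ for $t\ge T$.*
4. *If $V<\infty$, there is $T_1>T_0$ such that no safe input equals $V$ throughout $[T_0,T_1]$.*

*Proof.* *Part 1.* The response is unchanged up to $T_0$. Afterwards it lies between the original response and $\bar g$.

*Part 2.* Let $H$ be the mass on $[0,T_0]$ multiplied by $\min_{[1,T_0+2]}Y$. Then $x\ge H$ on $[T_0+1,T_0+2]$. If $H>0$, this gives:

$$
\lambda/2\le g(T_0+2)\le e^{-H}\|\bar g\|_\infty+(E+\|r\|_\infty)/H,
$$

which bounds $H$.

*Part 3.* The functions $x=Y*v$ are uniformly Lipschitz and decay uniformly. Weak convergence gives pointwise, and hence uniform, convergence of $x$. By (4):

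$$
\|g-\tilde g\|_\infty\le\bar h^{-1}\|\bar g\|_\infty\|x-\tilde x\|_\infty .
$$

Taking $\tilde v=0$ in (4) also shows that $g(t)-\bar g(t)\to0$ uniformly over the family.

*Part 4.* The response to $V\chi_{[T_0,\infty)}$ tends to $\bar hg_0/(\bar h+bkV)$, which is less than $\lambda$ by (3). Choose $T_1$ at which it is below $\lambda$, and use monotonicity. ∎

**Lemma 4 (Swing Bound).** $S\le R/(\gamma-g_0)$.

*Proof.* For each odd $j$ in Definition 2, let $t_j^-$ be the last time before $t_j$ at which $g=g_0$. The intervals $[t_j^-,t_j]$ are disjoint. On each we have $g\ge g_0$, and so $\dot g\le r$. Each therefore contributes at least $\gamma-g_0$ to $R$. ∎

Lemma 5 is a form of Rolle's theorem. We say that $f$ *alternates* at $t_1<\dots<t_n$ if $(-1)^{j-1}f(t_j)>0$ for all $j$. A function or signed measure is *somewhere positive* in an interval if it has positive integral over some Borel subset of that interval.

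**Lemma 5 (Signs).** *Let $\alpha$ and $\beta>0$ be continuous, and let $\psi$ be a locally integrable function or a signed measure. Suppose $f$ is right continuous and alternates at $t_1<\dots<t_n$.*

1. *If $\dot f=-\alpha f+\beta\psi$, then $(-1)^{j-1}\psi$ is somewhere positive in $(t_{j-1},t_j]$ for $2\le j\le n$. This also holds for $j=1$ if $f(t_0)=0$ at some $t_0<t_1$.*
2. *If $-\dot f=-\alpha f+\beta\psi$ and $f(t_{n+1})=0$ at some $t_{n+1}>t_n$, then $(-1)^{j-1}\psi$ is somewhere positive in $(t_j,t_{j+1}]$ for $1\le j\le n$.*

*Proof.* In Part 1, the increment of $f\exp(\int\alpha)$ over $(t_{j-1},t_j]$ has sign $(-1)^{j-1}$. It is also the integral of $\psi$ against a positive weight. In Part 2, use the decrement of $f\exp(-\int\alpha)$ over $(t_j,t_{j+1}]$. ∎

## 4. Fewest Pulses

Lemma 6 shows that the swings made by one input constrain every safe input.

**Lemma 6 (Comparison).** *Suppose $v$ makes $n\ge1$ swings and $\tilde v$ is safe.*

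1. *If $\tilde v$ is a pulse input, it has at least $n$ pulses.*
2. *If $v$ consists of exactly $n$ pulses, then $\tilde v$ has positive mass in each of $[0,s_1),(s_1',s_2),\dots,(s_{n-1}',s_n)$.*
3. *If both consist of exactly $n$ pulses, then $\tilde s_j<s_j$ and $\tilde s_j'<s_j'$ for all $j$.*

*Proof.* The function $g-\tilde g$ alternates at $2n$ points, and all differences vanish at negative times. Apply Lemma 5(1) to (4), and then to the equations for $\tilde x-x$, $\tilde y-y$ and $\tilde z-z$. We obtain successive disjoint intervals $I_1,\dots,I_{2n}$ such that $(-1)^{j-1}(\tilde v-v)$ is somewhere positive in $I_j$.

Suppose $V=\infty$. Then $\tilde v$ has mass in every odd interval, which gives Part 1, and $v$ has mass in every even interval. In Part 2 this forces $s_j\in I_{2j}$. In Part 3 it also forces $\tilde s_j\in I_{2j-1}$. Both claims follow.

Suppose $V<\infty$. There are sets $A_j\subset I_j$ of positive measure on which $\tilde v>v$ for odd $j$ and $\tilde v<v$ for even $j$. A pulse input $\tilde v$ must take the values $V,0,\dots,V,0$ on these sets, which gives Part 1. A pulse input $v$ must take the values $0,V,\dots,0,V$.

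If $v$ has exactly $n$ pulses, then $A_{2j}$ lies in its $j$th pulse and $A_{2j-1}$ in the preceding gap. This gives Part 2. If $\tilde v$ also has exactly $n$ pulses, then $A_{2j-1}$ lies in its $j$th pulse and $A_{2j}$ after that pulse. This gives Part 3. ∎

Lemma 7 is the main step. We reward lateness, penalise departures from the range, and count the signs of the adjoint variable.

**Lemma 7 (Late Pulses).** *Suppose $1\le N<\infty$. Then there is a sequence of inputs, each having $N$ pulses and making $N$ swings, whose times and doses converge to those of a safe input with $N$ pulses.*

*Proof.* *Part 1: compactness.* Describe an input with $N$ pulses by:

$$
\theta=(s_1,s_1',\dots,s_N,s_N')\ \text{ if }V<\infty,\qquad
\theta=(s_1,m_1,\dots,s_N,m_N)\ \text{ if }V=\infty.
$$

The listed times increase strictly and the doses are positive. Hence these vectors form a relatively open subset $\Theta$ of the half-space $\{s_1\ge0\}$ in $\mathbb R^{2N}$. Let $F\subset\Theta$ be the non-empty set of safe parameters.

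By Lemma 3(1) and the minimality of $N$, every pulse of an element of $F$ starts before $T_0$. Parts 2 and 4 of that lemma then show that $F$ is bounded. By Lemma 3(3), a limit point of $F$ describes a safe input. If it were outside $\Theta$, a pulse would vanish or two pulses would merge, contradicting minimality. Thus $F$ is compact.

Let $K$ be a compact neighbourhood of $F$ in $\Theta$. Choose $T$ as in Lemma 3(3) for the family $K$, and larger than all its pulse times.

*Part 2: penalisation.* Let $B(\xi):=\operatorname{dist}(\xi,[\lambda,\gamma])^2$ and define:

$$
J(\theta):=\int_0^TB(g(t))\,dt .
$$

The function $J$ is continuously differentiable, and its zero set in $K$ is $F$. Let $L(\theta)$ be the sum of the time coordinates of $\theta$. For each positive integer $i$, let $\theta_i$ maximise $L-iJ$ on $K$.

Comparison with a point of $F$ gives $iJ(\theta_i)\le\max_KL-\min_KL$. A subsequence of $(\theta_i)$ therefore converges to a point of $F$. Along it, $\theta_i$ is eventually interior to $K$ relative to $\Theta$. Every time coordinate may then be increased, and every dose may be varied in both directions. Hence, at $\theta_i$:

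$$
\frac{\partial J}{\partial\vartheta}\ge\frac1i\ \text{ for each time coordinate }\vartheta,\qquad
\frac{\partial J}{\partial m_j}=0\ \text{ if }V=\infty.\tag{5}
$$

*Part 3: the adjoint.* Fix such a $\theta_i$. On $(-\infty,T]$ put $\psi_0:=B'(g)$, and define $\psi_1,\dots,\psi_4$, all vanishing at $T$, by:

$$
\begin{aligned}
-\dot\psi_1&=-h\psi_1+\psi_0, & -\dot\psi_2&=-a\psi_2+g\psi_1,\\
-\dot\psi_3&=-c\psi_3+\psi_2, & -\dot\psi_4&=-d\psi_4+\psi_3.
\end{aligned}\tag{6}
$$

Then:

$$
\phi(s):=\kappa\psi_4(s)=\int_s^TY(t-s)g(t)\psi_1(t)\,dt.
$$

For any coordinate $\vartheta$, the derivative $g_\vartheta$ satisfies $\dot g_\vartheta=-hg_\vartheta-gx_\vartheta$ and $g_\vartheta(0)=0$. Integration by parts gives:

$$
\frac{\partial J}{\partial\vartheta}=\int_0^T\psi_0g_\vartheta\,dt=-\int_0^Tg\psi_1x_\vartheta\,dt.
$$

If $V<\infty$, then $x(t)=V\sum_j\int_{s_j}^{s_j'}Y(t-s)\,ds$. Therefore:

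$$
\frac{\partial J}{\partial s_j}=V\phi(s_j),\qquad \frac{\partial J}{\partial s_j'}=-V\phi(s_j').
$$

By (5), $\phi(s_j)>0>\phi(s_j')$ for every $j$.

If $V=\infty$, then $x(t)=\sum_jm_jY(t-s_j)$. Therefore:

$$
\frac{\partial J}{\partial m_j}=-\phi(s_j),\qquad \frac{\partial J}{\partial s_j}=-m_j\dot\phi(s_j).
$$

By (5), $\phi(s_j)=0$ and $\dot\phi(s_j)<0$. So $\phi$ is positive just before each $s_j$ and negative just after it. This includes the case $s_1=0$, since $\phi$ is defined at negative times.

In both cases $\psi_4$ alternates at $2N$ points before $T$. Four applications of Lemma 5(2) to (6) show that $\psi_0$ alternates at $2N$ points. Now $\psi_0>0$ exactly when $g>\gamma$, and $\psi_0<0$ exactly when $g<\lambda$. Thus the input $\theta_i$ makes $N$ swings. ∎

Theorem 8 combines Lemmas 6 and 7 and removes the assumption that $N$ is finite.

**Theorem 8 (Pulses and Swings).** *If the range is attainable, then:*

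$$
N=S.
$$

*If also $N\ge1$, there is a safe input $v^*$ with $N$ pulses, supported on $[s_j,s_j']$, such that:*

1. *in every safe input with $N$ pulses, the $j$th pulse starts no later than $s_j$ and ends no later than $s_j'$;*
2. *the support of every safe input, pulsed or not, meets each of $[0,s_1],[s_1',s_2],\dots,[s_{N-1}',s_N]$;*
3. *the response to $v^*$ takes the values $\gamma,\lambda,\dots,\gamma,\lambda$ at $2N$ successive times.*

*Proof.* If $N$ is finite, Lemma 6(1) gives $S\le N$. The reverse inequality is trivial for $N=0$ and otherwise follows from Lemma 7.

To show that $N$ is finite, take a safe input and restrict it to $[0,T_0)$. Divide this interval into short cells. On each cell, replace the input by a pulse of equal mass starting at its left end, merging pulses which touch. These pulse inputs converge weakly to the restricted input as the cells shrink. By Lemma 3(3), for every $\varepsilon>0$ some pulse input is safe for $[\lambda-\varepsilon,\gamma+\varepsilon]$.

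Take $\varepsilon<\lambda/2$ so small that (3) holds for this wider range. A swing across it is also a swing across $[\lambda,\gamma]$. By the first paragraph, some input with at most $S$ pulses is therefore safe for the wider range, and $S$ is finite by Lemma 4.

By Lemma 3, we may take this input to be supported in $[0,T_0]$ with mass at most $M$. Let $\varepsilon\to0$ along a sequence for which the number of pulses is constant and the times and doses converge. The limit is a safe input with at most $S$ pulses. Hence $N$ is finite and $N=S$.

Finally, let $v^*$ be the limit in Lemma 7. Parts 1 and 2 follow by applying Lemma 6(3) and 6(2) to the approximating inputs and taking limits. The swing times of those inputs lie in $[0,T]$, so a subsequence of them converges. At the limit times the safe response to $v^*$ equals $\gamma$ and $\lambda$ in turn. These times are therefore distinct, which gives Part 3. ∎

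Corollary 9 bounds the number of pulses independently of the insulin kinetics.

**Corollary 9 (Meal Bound).** *If the range is attainable, then $N\le R/(\gamma-g_0)$. For each $n\ge1$ there are meals with $N=n$ and $R$ arbitrarily close to $n(\gamma-g_0)$.*

*Proof.* The bound follows from Lemma 4 and Theorem 8.

Take $r$ constant on a short interval and zero elsewhere, scaled so that $\max\bar g=\gamma$. Its integral tends to $\gamma-g_0$ as the interval shrinks. A small pulse before this meal keeps $g$ in a compact subset of $(\lambda,\gamma)$, and still does so if the meal is slightly enlarged. For the enlarged meal $\max\bar g>\gamma$, so a sufficiently large or long pulse after the peak makes a swing.

Repeat the enlarged meal, with either of these inputs, $n$ times. The state tends to steady state after each repetition. For sufficiently long separations, the first input is therefore safe and the second makes $n$ swings. Thus $N\ge n$, with equality once $R<(n+1)(\gamma-g_0)$. ∎

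Now fix $\lambda$ and let $\gamma$ vary. Let $\gamma_n$ be the infimum of $\sup_tg(t)$ over inputs with at most $n$ pulses and $g\ge\lambda$. Let $\gamma_\infty$ be the same infimum over all inputs with $g\ge\lambda$. Let $\sigma_n$ be the supremum of those $\gamma>g_0$ for which some input makes $n+1$ swings, with $\sigma_n=g_0$ if there are none.

**Corollary 10 (Least Peak).** *For every $n\ge0$:*

$$
\gamma_n=\max\{\gamma_\infty,\sigma_n\}.
$$

*Proof.* All three quantities are at least $g_0$. If $\gamma>\max\{\gamma_\infty,\sigma_n\}$, the range is attainable and $S\le n$. Theorem 8 then gives $\gamma_n\le\gamma$. Conversely, $\gamma_\infty\le\gamma_n$ by definition. For every $\gamma>\gamma_n$, Lemma 6(1) gives $S\le n$, so $\sigma_n\le\gamma_n$. ∎

Thus, whenever the number of pulses is what limits the peak, oscillating responses certify that limit exactly. Unlike in the sufficient condition of Townsend, Seron and Goodwin (2017), they need not be responses to the optimal input.

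## 5. Slower Insulin

We now vary $\pi:=(a,c,d,V)$, subject to (3), and keep the other data fixed. We write $\pi'\le\pi$ if this holds in each coordinate. Then $\pi'$ describes a slower insulin with the same total effect, a weaker pump, or both.

**Theorem 11 (Slower Insulin).** *Suppose $\pi'\le\pi$.*

1. *If the range is attainable for $\pi'$, then it is attainable for $\pi$, and $N(\pi')\le N(\pi)$.*
2. *If $\gamma_n(\pi)<\gamma_n(\pi')$, then $\gamma_n(\pi')=\gamma_\infty(\pi')$. That is, speed can lower the best peak with $n$ pulses only if $n$ pulses were already as good as an arbitrary input.*

*Proof.* For $a'\le a$, the transfer functions satisfy:

$$
\frac{a'}{s+a'}=\frac{a}{s+a}\left[\frac{a'}{a}+\Big(1-\frac{a'}{a}\Big)\frac{a'}{s+a'}\right].
$$

The bracket is the Laplace transform of a probability measure on $[0,\infty)$. Treating $c$ and $d$ in the same way gives $Y_{\pi'}=Y_\pi*P$ for a probability measure $P$.

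If $v$ is an input for $\pi'$, then $P*v$ is an input for $\pi$ with the same glucose response. Hence attainability passes from $\pi'$ to $\pi$, and we have $S(\pi')\le S(\pi)$ and $\sigma_n(\pi')\le\sigma_n(\pi)$. Theorem 8 gives Part 1.

If $\gamma_n(\pi')>\gamma_\infty(\pi')$, Corollary 10 gives:

$$
\gamma_n(\pi')=\sigma_n(\pi')\le\sigma_n(\pi)\le\gamma_n(\pi).
$$

This proves Part 2. ∎

Theorem 11 is similar in spirit to Braess's comparison theorem for splines with free knots (see Pinkus, 1981a).

## 6. Narrow Ranges

Suppose an input $\hat v$ cancels the meal exactly, that is, $r=g_0Y*\hat v$. Its response is $g\equiv g_0$, so every range about $g_0$ is attainable. Theorem 12 counts the pulses needed in place of $\hat v$. The comparison functions in its proof are the classical periodic splines of Kolmogorov-type inequalities (Hörmander, 1954).

**Theorem 12 (Narrow Range).** *Suppose $r=g_0Y*\hat v$, where the input $\hat v$ is a continuous function with compact support in $[0,\infty)$. Put $Q(\rho):=1-2\rho^2+\rho^3$. Then, as $\Delta:=\gamma-\lambda\to0$:*

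$$
\Delta^{1/4}N\longrightarrow\int_0^\infty\left(\frac{\kappa g_0\,\hat v(t)\,Q(\hat v(t)/V)}{384}\right)^{1/4}dt.\tag{7}
$$

*Proof.* Condition (3) holds for small $\Delta$. By Theorem 8 it suffices to estimate $S$.

*Part 1: comparison trajectories.* Fix $\mu\in(0,\infty)$ and $\nu\in(0,\infty]$, and put $\rho=\mu/(\mu+\nu)$. Let $q$ have period $p$, and equal $\nu$ on $[-\rho p/2,\rho p/2]$ and $-\mu$ on the rest of the period. If $\nu=\infty$, take $q=\mu p\sum_j\delta_{jp}-\mu$ instead.

Since $q$ is even and has mean zero, there is an even periodic $f$ with $f^{(4)}=-\kappa g_0q$. On $(0,p/2)$:

$$
f'''(t)=-\kappa g_0\min\{\nu t,\ \mu(p/2-t)\}.
$$

So $f'$ is concave there and vanishes at both ends, and $f$ is increasing. Integration by parts gives:

$$
\max f-\min f=-\frac12\int_0^{p/2}t\,(p/2-t)f'''(t)\,dt=p^4\,\Omega(\mu,\nu)^4,
$$

where $\Omega(\mu,\nu):=(\kappa g_0\mu Q(\rho)/384)^{1/4}$. The integrand in (7) is $\Omega(\hat v,V-\hat v)$, with $\Omega$ extended by continuity.

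Fix $\eta>0$ and take $p=(\eta\Delta)^{1/4}/\Omega(\mu,\nu)$. Choose the additive constant in $f$ so that the range of $g_0+f$, which has length $\eta\Delta$, is centred at $(\lambda+\gamma)/2$. Then $f^{(j)}=O(p^{4-j})$ for $0\le j\le3$.

On a fixed compact interval $I\subset[0,\infty)$, let $\zeta$ be a fixed smooth function with values in $[0,1]$. Put $\tilde g=g_0+\zeta f$, $\hat x=Y*\hat v$ and $D=d/dt$. Then $\tilde g$ is the last component of a solution of (2) on $I$, with a possibly signed input $\tilde v$, where:

$$
\begin{aligned}
\tilde x&=\hat x-\frac{(\zeta f)'+(\bar h+\hat x)\zeta f}{\tilde g},\\
\tilde v&=\kappa^{-1}(D+a)(D+c)(D+d)\tilde x=\hat v+\frac{g_0}{\tilde g}\,\zeta q+O(p).
\end{aligned}\tag{8}
$$

The remainder is a function which is uniformly $O(p)$. Indeed $\hat x\in C^3(I)$, and every remaining term contains one of $f,\dots,f'''$ and no higher derivative.

*Part 2: lower estimate.* Suppose $0<\hat v<V$ on $I$. Choose $\eta>1$, $\mu<\min_I\hat v$ and $\nu<V-\max_I\hat v$, with $\nu=\infty$ if $V=\infty$. Let $\zeta$ vanish near the ends of $I$ and equal $1$ on a subinterval $I'$.

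For small $\Delta$, (8) shows that $\tilde v$ satisfies the input constraints on $I$. Moreover, $\tilde g$ makes at least $|I'|/p-2$ swings. Near the ends of $I$ the state is that produced by $\hat v$. We may therefore make this modification on finitely many disjoint intervals at once, and use $\hat v$ elsewhere. This gives:

$$
\liminf\Delta^{1/4}S\ge\eta^{-1/4}\sum_I|I'|\,\Omega(\mu_I,\nu_I).
$$

The integrand in (7) is continuous and vanishes where $\hat v\in\{0,V\}$. The right side can thus be made arbitrarily close to the integral.

*Part 3: upper estimate.* Now take any $I$ and $\zeta=1$. Choose $\eta<1$, $\mu>\max_I\hat v$ and $\nu>V-\min_I\hat v$, with $\nu=\infty$ if $V=\infty$. Then $\lambda<\tilde g<\gamma$ on $I$. For small $\Delta$, (8) gives $\tilde v<0$ where $q=-\mu$. If $V<\infty$, it also gives $\tilde v>V$ where $q=\nu$.

Suppose an input $v$ makes $n>2$ swings within $I$. Apply Lemma 5(1) four times to $g-\tilde g$, as in Lemma 6 but without an initial zero. We obtain $2n-4$ successive intervals in which $\tilde v-v$ is alternately somewhere positive and somewhere negative. The $n-2$ positive occurrences belong to distinct atoms, or distinct positive blocks, of $q$. Hence $n\le|I|/p+4$.

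Beyond the support of $\hat v$ we have $\hat v-v\le0$. The same argument, comparing $v$ with $\hat v$, allows at most two swings there. Partition the preceding bounded interval into finitely many intervals $I$. Each partition point interrupts at most one swing, so:

$$
\limsup\Delta^{1/4}S\le\eta^{-1/4}\sum_I|I|\,\Omega(\mu_I,\nu_I).
$$

Let $\eta$, $\mu_I$ and $\nu_I$ tend to their limiting values and refine the partition. This proves (7). ∎

**Remark 13.** The inequality in Theorem 11(1) can be strict. Suppose $\hat v\ne0$. Since $Q$ decreases strictly on $[0,1]$, a stronger pump needs strictly more pulses for all sufficiently narrow ranges.

For $V=\infty$ we have $\kappa g_0\hat v=(D+a)(D+c)(D+d)r$. Increasing $a$ by $\alpha$ adds $\alpha(D+c)(D+d)r$ to this expression. The added term is non-negative and non-zero, being a positive multiple of the convolution of $e^{-at}$ with $\hat v$. Part 2 of the proof does not use compact support, so it applies to the faster insulin. For narrow ranges that insulin therefore needs more injections, by an asymptotic factor which is unbounded as $\alpha\to\infty$.

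## 7. Examples

For the parameters of Townsend, Seron and Goodwin (2017), with $g_0=100$ and $\lambda=80$ mg/dl, the threshold in (3) is $V_0\approx0.33\,\bar u$. The assumption on the pump is therefore mild.

That paper uses pulses of a fixed duration $\tau$ and variable height. Proposition 14 shows that Theorem 8 fails for such pulses, even when they may overlap.

**Proposition 14 (Fixed Duration).** *Let $V=\infty$ and $\tau>0$. There is a meal for which some bounded input is safe, but no finite sum $\sum_jm_j\chi_{[s_j,s_j+\tau]}$, with $m_j>0$ and $s_j\ge0$, is safe. For every $\varepsilon>0$, some such sum is safe for $[\lambda,\gamma+\varepsilon]$.*

*Proof.* *Part 1: the meal.* Choose the unit of time so that $\tau=4$, and put:

$$
v_*:=A\int_0^1\chi_{[s,s+4]}\,ds.
$$

This input rises linearly on $[0,1]$, equals $A$ on $[1,4]$ and falls linearly to zero on $[4,5]$. Choose a smooth function $g_*$ with values in $[\lambda,\gamma]$ which:

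- starts at $g_0$ and is non-decreasing on $[0,1]$;
- equals $\gamma$ on $[1/2,1]\cup[4,5]$ and $g_0$ on $[7,\infty)$;
- takes the values $\gamma$ and $\lambda$ alternately at 33 points of $(2,4)$, and again at 33 points of $(5,6)$.

Define $r:=\dot g_*+(\bar h+x_*)g_*-\bar hg_0$, where $x_*=Y*v_*$. This function is bounded and integrable, and non-negative outside $[1,7]$. On $[1,7]$, $x_*$ is at least a positive constant times $A$. So $r\ge0$ for large $A$, and $v_*$ is safe with response $g_*$.

For small $\eta>0$, the response to $(1-\eta)v_*$ has infimum above $\lambda$ by (4), and supremum below $\gamma+\varepsilon$. Riemann sums for the integral defining this input give the last assertion, by Lemma 3(3).

*Part 2: agreement of states.* Suppose a finite sum $v$ is safe. The difference $v-v_*$ is non-decreasing on $(2,4)$ and non-negative on $(5,6)$. Each of these intervals thus splits into at most two pieces on which $v-v_*$ does not change sign.

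On each piece $e^{dt}(z-z_*)$ is monotone, so $z-z_*$ requires at most four such pieces. Likewise $y-y_*$ requires at most 8, and $x-x_*$ at most 16. By (4), $(g_*-g)\exp(\int h)$ is monotone on each of the 16.

Now $g_*-g\ge0$ where $g_*=\gamma$, and $g_*-g\le0$ where $g_*=\lambda$. One piece contains three consecutive points of the 33, so $g_*-g$ vanishes on an interval. By (2), there are times $t_1\in(2,4)$ and $t_2\in(5,6)$ at which the two full states agree and $v=v_*$.

*Part 3: the last pulse.* Suppose $v-v_*\le0$ on $[t,t_i]$, for $i=1$ or $2$, and is not zero almost everywhere there. Integrating (2) and (4) backwards from $t_i$ gives, in turn, $z\ge z_*$, $y\le y_*$, $x\ge x_*$ and $g\ge g_*$. Each inequality is strict at $t$. It therefore suffices to find such a $t$ with $g_*(t)=\gamma$.

Since $v(t_1)=A$, some pulse starts before $t_2$. Let $s$ be the last such start, and $m$ the height of that pulse. Since $v(t_2)=0$, we have $s<t_2-4<t_1$.

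If $s\ge1$, then $v\le A$ on $[0,t_1]$ and $v\le A-m$ on $[0,1)$. Take $i=1$ and $t$ slightly less than $1$.

If $s<1$, then $v=0$ on $(s+4,t_2]$. Take $i=2$ and $t\in(s+4,5)$.

In both cases $g(t)>\gamma$, contradicting safety. ∎

The contradiction arises within a bounded interval. The last lemma of Section 5 of Townsend, Seron and Goodwin (2017) states, without proof, that additional pulses eventually stop lowering the peak on such an interval. There the heights follow a sequential rule. Proposition 14 shows that the statement does not hold for freely chosen heights.

## 8. Conclusions

For a known meal and an attainable range, the least number of pulses is the greatest number of swings, and a latest schedule achieves it. Insulin speed has two opposing effects. It enlarges the set of attainable ranges, but it also permits more swings, each of which costs a pulse.

These results concern the nominal model with full knowledge of the meal. We have not determined whether a similar identity holds when one schedule must be safe for a family of meals or patients. The proofs also rely on the compartments being in series, so models with parallel absorption pathways would need a different argument.
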